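# Recovering a Function from Its Noisy Values along an Unobserved Ergodic Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown square integrable function is evaluated along a trajectory of a known invertible ergodic map. The values are corrupted by independent stationary ergodic noise with mean zero and finite variance, and the trajectory is not observed. We determine, for several noise families, when the function can be estimated consistently in the joining ($\bar d$) distance. For Gaussian noise of known law this is possible for every map. For white Gaussian noise of unknown variance it is possible exactly when the map has finite entropy, and for i.i.d. noise of unknown law exactly when it has zero entropy. For noise known only to have a spectral density it is possible exactly when the map has singular spectrum. Among pseudometrics dominated by the $L_2$ norm, the joining distance is the finest in which consistent estimation is possible, even without noise. For rank one maps we prove a quantitative form of King's weak closure theorem, which shows that the estimates recover the function in $L_2$ up to a time shift.

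**Keywords:** regression estimation, deterministic sampling, joinings, entropy, rank one transformation.

## I Introduction

This paper asks whether an irregular function can be estimated from noisy ergodic samples when the sampling points are hidden. Let $F$ be a known invertible, ergodic, measure preserving map of a non-atomic standard probability space $(\mathcal X,\mu)$, and let $X$ have distribution $\mu$. For an unknown real function $f\in L_2(\mu)$ one observes only

$$Y_i=f(F^iX)+Z_i,\qquad i\ge 1. \tag{1}$$

Throughout, the noise $\{Z_i:i\in\mathbb Z\}$ is stationary, ergodic and independent of $X$, with mean zero and finite variance $\sigma^2$. An estimation scheme is a sequence of Borel maps $\hat f_n:\mathbb R^n\to L_2(\mu)$, applied to $Y_1^n=(Y_1,\dots,Y_n)$.

Nobel and Adams [14] showed that every such $f$ can be recovered when the points $F^iX$ are observed and the noise is weakly mixing, with correlations that decay at a known rate. Without the points some ambiguity is unavoidable, since $f$ and $f\circ F$ yield data with the same law. We show that for a large class of maps, including the generic one, a time shift is all that is lost. We also identify what can be recovered for an arbitrary map.

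### A Statement of Results

**A measure of error.** A self-joining of $F$ is an $F\times F$-invariant probability measure $\lambda$ on $\mathcal X^2$ with both marginals equal to $\mu$. Let $\|\cdot\|_\mu$ be the $L_2(\mu)$ norm, and define the joining distance

$$d(f,g)=\min_\lambda\left(\int (f(x)-g(x'))^2\,d\lambda(x,x')\right)^{1/2}. \tag{2}$$

The self-joinings form a compact convex set whose extreme points are ergodic [6], so an ergodic $\lambda$ attains the minimum. The pseudometric $d$ is the quadratic $\bar d$-distance [7] between the processes $\{f(F^iX)\}$ and $\{g(F^iX)\}$. It is at most $\|f-g\|_\mu$, and it vanishes exactly when these processes have the same law.

**Example:** Convergence in $d$ is much stronger than convergence of finite dimensional distributions. Let $Fx=x+\alpha \bmod 1$ with $\alpha$ irrational, and choose integers $q_j\ge2$ with $q_j\alpha\to\alpha \bmod 1$. The finite dimensional distributions generated by $g_j(x)=\cos 2\pi q_jx$ tend to those generated by $f(x)=\cos 2\pi x$, but $d(f,g_j)=1$ for every $j$.

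**Families of noise processes.** We consider the following degrees of prior knowledge.

- A noise process is *invertible* if it is weakly mixing and, for each $L$, the characteristic function of $Z_1^L$ is nonzero on a dense subset of $\mathbb R^L$. Examples are ergodic Gaussian processes, bounded weakly mixing processes, and $Z\equiv0$.
- $\mathcal G$ is the family of i.i.d. Gaussian processes, with arbitrary variance.
- $\mathcal U$ is the family of processes such that, for every Borel function $q$ with finite range,
$$E\big(Z_0\mid q(Z_{-m}),q(Z_{-m-1}),\dots\big)\to0\quad\text{in }L_2\text{ as }m\to\infty. \tag{3}$$
It contains every noise process that is i.i.d., a martingale difference sequence, $\alpha$-mixing, or a stationary function of an i.i.d. sequence. No rate is assumed in (3).
- $\mathcal A$ is the family of processes that have a spectral density.
- For a given sequence $\kappa(s)\downarrow0$, $\mathcal N(\kappa)$ is the family of processes with $|\mathrm{Cov}(Z_i,Z_j)|\le\sigma^2\kappa(|i-j|)$. It contains the noise family of [14].

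Say that $F$ *resolves* a noise family if there is one scheme for which $d(\hat f_n,f)\to0$ with probability one, for every $f\in L_2(\mu)$ and every noise process in the family.

Let $h$ be the entropy of $F$. The map has *singular spectrum* if the spectral measure of every $g\in L_2(\mu)$ is singular with respect to Lebesgue measure. It is *rigid* if there are integers $q_j\to\infty$ such that $\|g\circ F^{q_j}-g\|_\mu\to0$ for every $g$.

**Theorem 1**

*a. Every $F$ resolves the family consisting of a single invertible noise process.*

*b. $F$ resolves $\mathcal G$ if and only if $h<\infty$.*

*c. $F$ resolves $\mathcal U$ if and only if $h=0$.*

*d. $F$ resolves $\mathcal A$ if and only if it has singular spectrum.*

*e. If $F$ is rigid, it resolves $\mathcal N(\kappa)$ for each $\kappa$.*

*When the condition in (b), (c) or (d) fails, no scheme is consistent even in probability. In (c) this is already so for the subfamily of i.i.d. processes.*

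Two further theorems explain what convergence in $d$ provides. Theorem 2 shows that, for every rank one map,

$$d(f,g)\le\inf_{t\in\mathbb Z}\|f-g\circ F^t\|_\mu\le\sqrt{10}\;d(f,g).$$

For such maps, suitable time shifts of the estimates converge to $f$ itself. Theorem 3 shows that, for every map, $d$ is the finest pseudometric dominated by the $L_2$ norm in which consistent estimation is possible.

These results concern consistency. No rates are obtained, and the estimates are not computationally practical.

### B Connection to Previous Work

In [14] the sampling points are observed and the map is unknown. Here the map is known and the points are hidden. Two ideas are taken from that paper: subtracting an estimated noise variance from an empirical loss, and selecting among candidates by pairwise comparisons, in the manner of Lepskii.

The closest results for model (1) are those of McGoff and Nobel [12, 13], who study empirical risk minimization over compact families of continuous maps and observation functions. They show that least squares separates the signal from i.i.d. noise when the family has zero entropy, and that it can fail otherwise. Their framework allows the map to vary, which ours does not. Theorem 1 needs neither compactness nor continuity, covers positive entropy and dependent noise, and has converses that apply to all schemes. Lemma 2(a) below is a form of their variational principle. The link between zero entropy and filtering goes back to Furstenberg [5]. Parametric models are treated in [11, 22].

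Without noise, Ornstein and Weiss [16] showed that finite valued B-processes can be estimated in $\bar d$, and Ornstein and Shields [15] studied $\bar d$-recognition of other classes. No novelty is claimed for the noiseless, finite valued case of Theorem 1. Lalley and Nobel [10] showed that Gaussian noise cannot in general be removed from a chaotic trajectory, and asked whether estimation remains possible when denoising is not. Parts (a) and (b) give an affirmative answer for the problem considered here. Their proofs invert the noise on empirical block distributions, a device also used in universal denoising [21].

King [9] proved that an automorphism commuting with a rank one map is a weak limit of its powers. Theorem 2 is a stable version of this result for arbitrary self-joinings. Its proof uses the decomposition of a joining along tower diagonals from Ryzhikov's proof of King's theorem (see [8]). The additional ingredient is that the Markov operator of the joining is normal.

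### C Outline

Section II defines the estimates. Section III treats recovery up to a time shift or other symmetry, and Section IV concerns the optimality of the joining distance. The proofs are collected in Section V.

## II Description of the Estimates

The problem is unchanged by an isomorphism of $F$. By the Jewett–Krieger theorem [6] we may assume that $F$ is a homeomorphism of a compact metric space and that $\mu$ is its only invariant probability measure. Ergodic averages of continuous functions then converge uniformly, and the variational principle shows that the topological entropy of $F$ is $h$ [20].

Fix continuous functions $g_1,g_2,\dots$ such that every tail of the sequence is dense in $L_2(\mu)$. For $u,v\in\mathbb R^n$ put $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$ and $\|u\|^2=\langle u,u\rangle$. Write $g^x=(g(Fx),\dots,g(F^nx))$, with the length determined by context, and let

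$$\Delta_k(u)=\min_{x\in\mathcal X}\|u-g_k^x\|. \tag{4}$$

Each $\Delta_k$ is 1-Lipschitz. The definition of topological entropy gives the following covering property.

**(C)** If $h<\infty$, then for each $k$, each $\epsilon>0$ and all large $n$, the set $\{g_k^x:x\in\mathcal X\}\subseteq\mathbb R^n$ has an $\epsilon$-net with at most $e^{(h+\epsilon)n}$ points.

The estimates are updated in stages $L=1,2,\dots$. Stage $L$ uses the first $n_L$ observations, where the non-random integers $n_1<n_2<\cdots$ are chosen in Section V.

### A Estimates of Distance

For each $k\le L$ we define a statistic $R_{k,L}\ge0$ that measures the distance from $f$ to $g_k$.

**Cases (c), (d) and (e).** Set

$$\hat\Gamma_L=\min_{k\le L}\Delta_k(Y_1^{n_L})^2,\qquad R_{k,L}=\big(\Delta_k(Y_1^{n_L})^2-\hat\Gamma_L\big)^{1/2}. \tag{5}$$

Here $\hat\Gamma_L$ estimates the noise variance.

**Case (a).** When $h>0$, trajectories of $F$ can fit part of the noise, so we work with short blocks instead. Let $\chi_Z$ be the characteristic function of $Z_1^L$. Choose a finite set $\Omega_L\subseteq\{\chi_Z\neq0\}$ and coefficients $c_{k,\omega}$ such that

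$$\Big|\sum_{\omega\in\Omega_L}c_{k,\omega}e^{\mathrm i\omega\cdot u}-\Delta_k(u)\Big|\le\frac{1+\|u\|^2}{L},\qquad u\in\mathbb R^L,\ k\le L. \tag{6}$$

To see that this is possible, note that $\Delta_k(u)/(1+\|u\|^2)$ belongs to $C_0(\mathbb R^L)$. The functions $e^{\mathrm i\omega\cdot u}/(1+\|u\|^2)$ with $\chi_Z(\omega)\ne0$ span a dense subspace of $C_0(\mathbb R^L)$. This follows from the Hahn–Banach theorem, because a finite measure whose Fourier transform vanishes on a dense set is zero.

Let $N=n_L-L$, and let $\hat\chi$ be the empirical characteristic function of the blocks $Y_{i+1}^{i+L}$, $0\le i<N$. Set

$$R_{k,L}=\Big|\sum_{\omega\in\Omega_L}c_{k,\omega}\,\hat\chi(\omega)/\chi_Z(\omega)\Big|. \tag{7}$$

**Case (b).** Choose a finite set $\Omega_L\subseteq\mathbb R^L$ and coefficients satisfying (6), and define $\hat\chi$ as above. With $|\omega|$ denoting Euclidean length, take $\eta_L>0$ such that

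$$2\eta_L\sum_{\omega\in\Omega_L}|c_{k,\omega}|\,e^{L|\omega|^2/2}\le 1/L,\qquad k\le L. \tag{8}$$

Put $M=1+\|Y_1^{n_L}\|^2$. Let $s\geq 0$, and let $Q$ be a distribution on $\mathbb R^L$ with characteristic function $\chi_Q$. Call $(s,Q)$ *feasible* if

$$s<M,\qquad\int\|u\|^2dQ<M,\qquad\max_{\omega\in\Omega_L}\big|\chi_Q(\omega)e^{-s|\omega|^2/2}-\hat\chi(\omega)\big|<\eta_L .$$

With $K=2e^{h+3}$, set

$$R_{k,L}=(1+K)\min\Big\{L,\ \inf_{(s,Q)\text{ feasible}}\int\Delta_k\,dQ\Big\}. \tag{9}$$

Each pair is feasible on an open set of data, so (9) is upper semicontinuous and hence Borel.

**Lemma 1** *Suppose that $F$ satisfies the condition in one of the parts of Theorem 1. Then the integers $n_L$ and a finite constant $C$ can be chosen, depending only on the system and the noise family, so that for every $f$ and every noise process in the family, with probability one,*

$$d(f,g_k)\le\liminf_{L\to\infty}R_{k,L}\le\limsup_{L\to\infty}R_{k,L}\le C\,d(f,g_k)\qquad\text{for all }k. \tag{10}$$

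### B Definition of the Estimates

No uniformity in $k$ is asserted in (10), so we minimize only over candidates whose statistics are mutually compatible. Put $R'_{k,L}=R_{k,L}+1/k$. Let $s_L$ be the largest $s\le L$ such that

$$d(g_j,g_k)\le R'_{j,L}+R'_{k,L}\qquad\text{for all }j,k\le s. \tag{11}$$

The left side of (11) depends only on the known system. For $n_L\le n<n_{L+1}$ let $\hat f_n=g_k$, where $k$ is the least index minimizing $R'_{k,L}$ over $k\le s_L$. For $n<n_1$ let $\hat f_n=0$.

## III Recovery up to Symmetry

### A Rank One Maps

**Definition:** A tower is a collection of disjoint sets $B,FB,\dots,F^{H-1}B$, called its levels. The map $F$ has *rank one* if there is a sequence of towers such that every measurable set is approximated in measure, as $m\to\infty$, by unions of levels of the $m$th tower.

Rank one maps have zero entropy and simple spectrum. They include irrational rotations, odometers and Chacon's map [4], as well as mixing maps such as the staircase [1]. The generic automorphism of $[0,1]$, in the sense of Baire category, is both rank one and rigid [4]. So is almost every interval exchange with an irreducible permutation [19].

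**Theorem 2** *If $F$ has rank one, then for all $f,g\in L_2(\mu)$,*

$$d(f,g)\le\inf_{t\in\mathbb Z}\|f-g\circ F^t\|_\mu\le\sqrt{10}\;d(f,g).$$

If an automorphism $S$ commutes with $F$, then $d(g\circ S,g)=0$. Taking $g$ bounded and one-to-one recovers King's theorem.

A rigid map has singular spectrum, by the Riemann–Lebesgue lemma. Theorems 1 and 2 therefore have the following consequence.

**Corollary 1** *Let $F$ have rank one. There is a scheme, based only on $Y_1,\dots,Y_n$, such that for every $f\in L_2(\mu)$ and every noise process in $\mathcal U$,*

$$\inf_{t\in\mathbb Z}\int(\hat f_n\circ F^t-f)^2\,d\mu\to0$$

*with probability one. If $F$ is also rigid, such schemes exist for $\mathcal A$ and for each $\mathcal N(\kappa)$.*

Thus, for a known generic map, the deterministic sampling result of [14, Proposition 1] holds up to a time shift even if none of the sampling points is observed.

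### B Other Symmetries

For a group $G$ of automorphisms commuting with $F$, put

$$\rho_G(f,g)=\inf_{S\in G}\|f-g\circ S\|_\mu .$$

The graph of each $S\in G$ carries a self-joining, so $d\le\rho_G$. Equality holds whenever these graph joinings are weakly dense in the ergodic self-joinings.

By the residual form of Ornstein's isomorphism theorem [3], this is the case when $F$ is isomorphic to a finite alphabet Bernoulli shift and $G$ is its full centralizer. For such maps, which include hyperbolic automorphisms of the torus, parts (a) and (b) of Theorem 1 recover $f$ up to a measurable symmetry of $F$.

## IV Other Measures of Error

The next result shows that no scheme can learn more about every $f$ than convergence in $d$ provides.

**Theorem 3** *Let $\rho$ be a pseudometric on $L_2(\mu)$ with $\rho(f,g)\le\|f-g\|_\mu$. Fix any noise process, possibly $Z\equiv0$. Suppose that some scheme satisfies $\rho(\hat f_n,f)\to0$ in probability for every $f\in L_2(\mu)$. Then, for all $f,f_1,f_2,\ldots\in L_2(\mu)$,*

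$$d(f_j,f)\to0\quad\text{implies}\quad\rho(f_j,f)\to0. \tag{12}$$

Conversely, (12) makes every $d$-consistent scheme $\rho$-consistent. In particular, for a known invertible noise process, every $f$ can be estimated up to a group $G$ if and only if $\rho_G$ and $d$ define the same topology. When they do, the estimates of Section II succeed without reference to $G$.

## V Derivations

Write $U_i=f(F^iX)$ and $d_k=d(f,g_k)$, and note that $\inf_kd_k=0$. Let $P_L$ be the empirical distribution of the hidden blocks $U_{i+1}^{i+L}$, $0\le i<N$, where $N=n_L-L$.

**Lemma 2** *With probability one, for every $k$:*

*a. $\Delta_k(U_1^n)\to d_k$ as $n\to\infty$;*

*b. if $N\ge L^2$ for all $L$, then $\int\Delta_k\,dP_L\to d_k$ and $\limsup_L\int\|u\|^2dP_L\le\|f\|_\mu^2$.*

**Proof:** Let the law of $(X,X')$ be an ergodic joining that attains $d_k$. By the ergodic theorem,

$$\Delta_k(U_1^n)^2\le\frac1n\sum_{i=1}^n\big(U_i-g_k(F^iX')\big)^2\to d_k^2 .$$

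In the same way, $\int\Delta_k^2\,dP_L\le N^{-1}\sum_{i\le N+L}(U_i-g_k(F^iX'))^2\to d_k^2$, and $\int\|u\|^2dP_L\le N^{-1}\sum_{i\le N+L}U_i^2\to\|f\|_\mu^2$. This proves all the upper bounds.

For $u\in\mathbb R^n$ and $\ell\le n$, restricting a best fitting trajectory to sub-blocks gives

$$\Delta_k(u)^2\ge\frac1n\sum_{j=0}^{n-\ell}\Delta_k(u_{j+1}^{j+\ell})^2. \tag{13}$$

Hence $\liminf_n\Delta_k(U_1^n)^2\ge E\Delta_k(U_1^\ell)^2$ for each $\ell$. Let $X_\ell'$ be a measurable choice of a minimizer in (4) for $U_1^\ell$, and let $\lambda_\ell$ be the average over $1\le i\le\ell$ of the laws of $(F^iX,F^iX'_\ell)$. Then

$$E\Delta_k(U_1^\ell)^2=\int(f(x)-g_k(x'))^2\,d\lambda_\ell .$$

Any weak limit point of $\{\lambda_\ell\}$ is invariant, and is therefore a self-joining by unique ergodicity. The integrals converge along the corresponding subsequence, because each $\lambda_\ell$ has first marginal $\mu$ and $f$ can be approximated in $L_2(\mu)$ by continuous functions. Thus $\sup_\ell E\Delta_k(U_1^\ell)^2\ge d_k^2$, and (a) follows.

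By the Cauchy–Schwarz inequality, (13) remains true with the squares removed. Averaging that inequality over the blocks of length $L$ gives

$$\int\Delta_k\,dP_L\ge\frac{L-\ell+1}{L}\cdot\frac1N\sum_{t=L}^{N-1}\Delta_k(U_{t+1}^{t+\ell})\to E\Delta_k(U_1^\ell).$$

By (a) and Fatou's lemma, $\liminf_\ell E\Delta_k(U_1^\ell)\ge d_k$. This proves (b). ♣

### A Proof of Lemma 1

**Cases (c), (d) and (e).** In this part all vectors have length $n=n_L$. For a process $W$ define

$$\theta_L(W)=\max_{k\le L}\ \sup_{x}\ \frac{|\langle W,g_k^x\rangle|}{1+\|g_k^x\|}.$$

We first choose $n_L$ so that, for every noise process in the family,

$$\theta_L(Z)\to0\quad\text{with probability one.} \tag{14}$$

Note that $\theta_L(Z)\le\theta_L(W)+\|Z-W\|$. By the ergodic theorem it is enough to find stationary functions $W$ of the noise process with $E(Z_0-W_0)^2$ arbitrarily small and $\theta_L(W)\to0$ almost surely. This reduction is the reason no rates are needed in (c) and (d).

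*Case (c).* By (C) we may choose $n_L$ so that $\{g_k^x:k\le L,\ x\in\mathcal X\}$ has a $1/L$-net $C_L$ with at most $e^{n_L/L}$ points.

Given $\epsilon>0$, take $q$ with finite range such that $q(Z_0)$ is within $\epsilon$ of $Z_0$ in $L_2$. Let $\mathcal F_i$ be generated by $q(Z_j)$, $j\le i$, and put

$$W_i=q(Z_i)-E(q(Z_i)\mid\mathcal F_{i-m}).$$

By (3), $W_0$ is within $3\epsilon$ of $Z_0$ in $L_2$ when $m$ is large. The $W_i$ are bounded by a constant $b$, and along each residue class modulo $m$ they are martingale differences. Azuma's inequality, applied to each class, gives

$$\mathbb P\{|\langle W,c\rangle|>\delta\|c\|\}\le2m\exp\!\big(-n\delta^2/(2b^2m^2)\big),\qquad c\in\mathbb R^n,\ \delta>0.$$

These bounds have a finite sum over $c\in C_L$ and $L\ge1$. By the Borel–Cantelli lemma, eventually $\theta_L(W)\le\delta+\|W\|/L$. As $\delta$ is arbitrary, (14) holds.

*Case (d).* The sum $\nu$ of the spectral measures of $g_1,\dots,g_L$ is carried by a Lebesgue null set. Approximate the indicator of this set by a trigonometric polynomial in $L_2(\nu+\mathrm{Leb})$, and take real parts of the coefficients. This yields real numbers $a_j$, vanishing for $|j|>J$, such that the filter $Ag=\sum_ja_j\,g\circ F^j$ satisfies

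$$\|g_k-Ag_k\|_\mu\le1/L\qquad\text{for }k\le L, \tag{15}$$

and such that $\sum_ja_j^2\le4^{-L}$. Choose $n=n_L\ge J$ so large that, for all $k\le L$ and all $x$,

$$\|g_k^x-(Ag_k)^x\|\le2/L\qquad\text{and}\qquad2J\max|g_k|^2\le n .$$

Let $W$ be the spectral projection of $Z$ onto the frequencies at which its spectral density, relative to normalized Lebesgue measure, is at most $\beta$. Then $W_0\to Z_0$ in $L_2$ as $\beta\to\infty$. The variables $V_t=\sum_{i=1}^na_{t-i}W_i$ satisfy $EV_t^2\le\beta4^{-L}$, and

$$\langle W,(Ag_k)^x\rangle=\frac1n\sum_{t=1-J}^{n+J}V_t\,g_k(F^tx).$$

The Cauchy–Schwarz inequality now gives

$$\theta_L(W)\le\frac2L\|W\|+\Big(\frac1n\sum_{t=1-J}^{n+J}V_t^2\Big)^{1/2}.$$

The square of the last term has expectation at most $3\beta4^{-L}$, which is summable. This proves (14).

*Case (e).* Choose $m$ with $m^{-2}\sum_{i,j\le m}\kappa(|i-j|)\le4^{-L}$. Let $a_j=1/m$ for $j=q,2q,\dots,mq$, and $a_j=0$ otherwise. Since $\|g-Ag\|_\mu\le m\|g-g\circ F^q\|_\mu$, rigidity provides $q\geq 1$ for which (15) holds. Take $W=Z$. The monotonicity of $\kappa$ gives $EV_t^2\le\sigma^24^{-L}$, and the argument for (d) applies.

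It remains to deduce (10) from (14). For fixed $j\le L$,

$$|\langle Z,U\rangle|\le\theta_L(Z)(1+\|g_j^X\|)+\|Z\|\,\|U-g_j^X\|.$$

The right side tends to $\sigma\|f-g_j\|_\mu$. As $j$ is arbitrary, $\langle Z,U\rangle\to0$. Hence

$$\|Y-v\|^2=\sigma^2+\|U-v\|^2-2\langle Z,v\rangle+o(1), \tag{16}$$

where the last term does not depend on $v\in\mathbb R^n$. For fixed $k$, (14), (16) and Lemma 2(a) show that $\Delta_k(Y)^2\to\sigma^2+d_k^2$. In particular $\limsup_L\hat\Gamma_L\le\sigma^2$.

For the reverse inequality let $v=g_k^x$ with $k\le L$, and write $r=\|U-v\|$ and $\theta=\theta_L(Z)$. Then

$$r^2-2\langle Z,v\rangle\ge r^2-2\theta(1+\|U\|+r)\ge-\theta^2-2\theta(1+\|U\|).$$

This bound does not depend on $v$ and tends to zero. Thus $\hat\Gamma_L\to\sigma^2$, and $R_{k,L}\to d_k$.

**Cases (a) and (b).** Conditioning on $X$ shows that, for each $\omega\in\mathbb R^L$,

$$E\big|\hat\chi(\omega)-\chi_{P_L}(\omega)\chi_Z(\omega)\big|^2\le\frac2N\sum_{j=0}^{N-1}\Big|\mathrm{Cov}\big(e^{\mathrm i\omega\cdot Z_1^L},e^{\mathrm i\omega\cdot Z_{j+1}^{j+L}}\big)\Big|.$$

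In case (a) the right side tends to zero as $N\to\infty$, by weak mixing. In case (b) it is at most $2L/N$, whatever the variance.

In case (a) choose $\eta_L>0$ so that $\eta_L\sum_\omega|c_{k,\omega}/\chi_Z(\omega)|\le1/L$ for $k\le L$. In case (b) use the $\eta_L$ of (8). In either case we may choose $N\ge L^2$ so that

$$\max_{\omega\in\Omega_L}\big|\hat\chi(\omega)-\chi_{P_L}(\omega)\chi_Z(\omega)\big|<\eta_L \tag{17}$$

has probability at least $1-2^{-L}$. Almost surely, (17) then holds for all large $L$.

In case (a), it follows from (6), (17) and Lemma 2(b) that $R_{k,L}=\int\Delta_k\,dP_L+O(1/L)\to d_k$.

In case (b), $M\to1+\|f\|_\mu^2+\sigma^2$, so the pair $(\sigma^2,P_L)$ is eventually feasible. This gives the upper bound in (10) with $C=1+K$.

For the lower bound, let $\gamma_\tau$ be the $N(0,\tau I)$ distribution on $\mathbb R^L$. We claim that for fixed $j$, uniformly over $\tau\ge0$ and distributions $Q$,

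$$\sqrt\tau\le K\int\Delta_j\,d(Q*\gamma_\tau)+o(1)\qquad\text{as }L\to\infty. \tag{18}$$

Assume $\tau>0$. A $\|\cdot\|$-ball of radius $t\sqrt\tau$ has volume at most $(2\pi e\,t^2\tau)^{L/2}$, so its $Q*\gamma_\tau$-measure is at most $(t\sqrt e)^L$. By (C), for $0<\epsilon<1$ and large $L$ the set $\{g_j^x\}$ has an $\epsilon$-net with at most $e^{(h+1)L}$ points. Take $t=e^{-h-3}$. The balls of radius $t\sqrt\tau$ about the net have total measure at most $e^{-3L/2}<1/2$. The mean distance to the net is therefore at least $t\sqrt\tau/2=\sqrt\tau/K$. That distance is at most $\Delta_j+\epsilon$, and (18) follows.

Now let $(s,Q)$ be feasible and put $\tau=|s-\sigma^2|$. For large $L$ we have $\tau<M$ and $\sigma^2\le L$, and by (17),

$$\big|\chi_Q(\omega)e^{-s|\omega|^2/2}-\chi_{P_L}(\omega)e^{-\sigma^2|\omega|^2/2}\big|<2\eta_L,\qquad\omega\in\Omega_L.$$

Multiply by $e^{\min(s,\sigma^2)|\omega|^2/2}$ and apply (6) and (8). Uniformly over feasible pairs and $j\le L$,

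$$\int\Delta_j\,dQ=\int\Delta_j\,d(P_L*\gamma_\tau)+O(1/L)\qquad\text{if }s\le\sigma^2,$$

$$\int\Delta_j\,dP_L=\int\Delta_j\,d(Q*\gamma_\tau)+O(1/L)\qquad\text{if }s>\sigma^2.$$

As $\Delta_k$ is 1-Lipschitz, both cases give

$$\int\Delta_k\,dP_L\le\int\Delta_k\,dQ+\sqrt\tau+o(1).$$

In the first case (18) gives $\sqrt\tau\le K\int\Delta_k\,dQ+o(1)$. In the second, (18) and Lemma 2(b) give $\sqrt\tau\le Kd_j+o(1)$ for every fixed $j$. Taking the infimum over feasible pairs, we obtain

$$d_k\le\liminf_{L\to\infty}R_{k,L}+Kd_j .$$

Since $\inf_jd_j=0$, the proof is complete. ♣

### B Proof of Theorem 1

*Sufficiency.* Suppose that (10) holds. For fixed $j$ and $k$ we have $d(g_j,g_k)\le d_j+d_k$, so the inequality in (11) holds for all large $L$. Hence $s_L\to\infty$.

Fix $j$. Once $s_L\ge j$, (11) and the minimizing property of $\hat f_n$ give $d(\hat f_n,g_j)\le2R'_{j,L}$. Therefore

$$\limsup_{n\to\infty}d(\hat f_n,f)\le(2C+1)d_j+2/j .$$

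Every tail of $\{g_j\}$ is dense, so the right side can be made arbitrarily small.

*Necessity.* We use Sinai's factor theorem: if a distribution on $\mathbb R$ has Shannon entropy at most $h$, then there is a function $g$ for which $\{g(F^iX)\}$ is i.i.d. with that distribution. Non-discrete distributions have infinite entropy, and are allowed when $h=\infty$ [6, 17].

Choose a nonzero function $g$ with mean zero as follows.

- If $h=\infty$, let $\{g(F^iX)\}$ be i.i.d. standard normal.
- If $h>0$, let $\{g(F^iX)\}$ be i.i.d. and two-valued.
- If the spectrum is not singular, take a real function whose spectral measure has a nonzero absolutely continuous part. Let $g$ be its spectral projection onto a symmetric set of positive Lebesgue measure that carries none of the singular part, and on which the density is positive and bounded.

Let $\{\xi_i\}$ be i.i.d. standard normal and let $X'$ be a copy of $X$, with $X$, $X'$ and $\xi$ independent. In the three cases, the processes $\{\xi_i\}$ and $\{g(F^iX')+\xi_i\}$ both belong to $\mathcal G$, are both i.i.d., or both belong to $\mathcal A$, respectively.

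The function $g$ observed in the first noise process, and the function $0$ observed in the second, yield data with the same law. As $d(g,0)=\|g\|_\mu>0$, no scheme is consistent in probability for both. ♣

### C Proof of Theorem 2

The first inequality holds because the graph of $F^t$ carries a self-joining. For the second, put $\delta=d(f,g)$ and let $\lambda$ be an ergodic joining that attains it.

*Step 1: a third function.* Define an operator $\Pi$ on $L_2(\mu)$ by $\Pi\phi(x')=E_\lambda(\phi(x)\mid x')$. Its adjoint is $\Pi^*\phi(x)=E_\lambda(\phi(x')\mid x)$. Both commute with composition by $F$. As $F$ has simple spectrum, any two bounded operators with this property commute with each other. Thus $\Pi$ is normal, and $\|\Pi g\|_\mu=\|\Pi^*g\|_\mu$. With $v=\Pi g$,

$$\int(g(x)-v(x'))^2d\lambda=\|g\|_\mu^2-\|\Pi g\|_\mu^2=\int(g(x')-\Pi^*g(x))^2d\lambda\le\delta^2. \tag{19}$$

The inequality holds because $\Pi^*g(x)$ predicts $g(x')$ at least as well as $f(x)$ does.

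*Step 2: most diagonals are representative.* Consider the $m$th tower, with base $B$ and height $H$, and let $a(x)$ be the index of the level containing $x$. As $m\to\infty$, the measure of the tower tends to one and $\mu(B)\to0$. For $|t|<H$, restricting to points of the tower, put

$$D_t=\{(x,x'):a(x')-a(x)=t\},\qquad A_t=\{x:0\le a(x)+t<H\}.$$

The set $D_t$ is a union of $H-|t|$ products of levels. These products are successive images of one another under $F\times F$, so they have a common $\lambda$-measure $w_t$. The lowest of them has $B$ as one of its factors, and therefore $\sum_tw_t\le2\mu(B)$.

We claim that, for every $\Phi\in L_1(\lambda)$,

$$\sum_t\Big|\int_{D_t}\Big(\Phi-\int\Phi\,d\lambda\Big)d\lambda\Big|\to0\qquad\text{as }m\to\infty. \tag{20}$$

If $\Phi=\Psi-\Psi\circ(F\times F)$ with $\Psi$ bounded, the sum is at most $2\sup|\Psi|\sum_tw_t$, which tends to zero. By ergodicity, such functions are dense among the mean zero elements of $L_1(\lambda)$. This proves (20).

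Let $f_m,g_m,v_m$ be the level averages of $f,g,v$, set equal to zero off the tower. They converge to $f,g,v$ in $L_2(\mu)$. Fix $\epsilon>0$. Call $t$ *good* if $w_t>0$ and the $\lambda$-averages over $D_t$ of both

$$(f_m(x)-g_m(x'))^2\qquad\text{and}\qquad(g_m(x)-v_m(x'))^2$$

are at most $(\delta+\epsilon)^2$. These two functions converge in $L_1(\lambda)$ to functions whose integrals are at most $\delta^2$, by (19). It follows from (20) that the union of the good diagonals has $\lambda$-measure tending to one.

The two averages over $D_t$ equal the $\mu$-averages over $A_t$ of $(f_m-g_m\circ F^t)^2$ and $(g_m-v_m\circ F^t)^2$. Hence, for large $m$ and every good $t$,

$$\|(f-g\circ F^t)I_{A_t}\|_\mu\le\delta+2\epsilon,\qquad\|(g-v\circ F^t)I_{A_t}\|_\mu\le\delta+2\epsilon. \tag{21}$$

*Step 3: the shortest good shift.* Let $s$ be a good index of least absolute value. The levels outside $A_s$ are $|s|$ consecutive levels, so any two of them differ by less than $|s|$. A pair $(x,x')$ on a good diagonal therefore has at least one coordinate in $A_s$. Thus

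$$\lambda\{x\notin A_s,\ x'\notin A_s\}\to0 .$$

The functions $(f-g\circ F^t)^2$, $t\in\mathbb Z$, are uniformly integrable. This set therefore contributes $o(1)$ to

$$\|f-g\circ F^s\|_\mu^2=\int(f(x)-g(F^sx))^2\,d\lambda .$$

By (21), the set $\{x\in A_s\}$ contributes at most $(\delta+2\epsilon)^2$. On the set $\{x'\in A_s\}$ write

$$f(x)-g(F^sx)=\big[f(x)-g(x')\big]+\big[g(x')-v(F^sx')\big]+\big[v(F^sx')-g(F^sx)\big].$$

On this set the first bracket has $L_2(\lambda)$ norm at most $\delta$. The second has norm at most $\delta+2\epsilon$, by (21). The third has norm at most $\delta$, by (19) and the invariance of $\lambda$. Hence

$$\|f-g\circ F^s\|_\mu^2\le(\delta+2\epsilon)^2+(3\delta+2\epsilon)^2+o(1).$$

Let $m\to\infty$ and then $\epsilon\to0$. ♣

### D Proof of Theorem 3

The proof is a diagonal construction of the kind used in [2, 16]. Suppose that a $\rho$-consistent scheme exists, that $d(f_j,f)\to0$, and that $\rho(f_j,f)\ge4\eta>0$ for all $j$. Let $\lambda_j$ be an ergodic joining that attains $d(f,f_j)$.

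*The periodic case.* Suppose that $U=\{f(F^iX)\}$ is periodic, with least period $p$. Its phase $\pi(x)\in\mathbb Z/p\mathbb Z$ determines $f(x)$ and satisfies $\pi(Fx)=\pi(x)+1$. By ergodicity, $\pi(x)-\pi(x')$ is $\lambda_j$-almost surely equal to a constant $t_j$. Hence

$$d(f,f_j)=\|f\circ F^{t_j}-f_j\|_\mu .$$

The functions $f$ and $f\circ F^{t_j}$ yield data with the same law, so consistency forces $\rho(f,f\circ F^{t_j})=0$. Thus $\rho(f,f_j)\le d(f,f_j)\to0$, a contradiction.

*The aperiodic case.* A *code* is a Borel function $\psi:\mathbb R^{\mathbb Z}\to\mathbb R$ that has finite range, depends on finitely many coordinates, and is continuous at almost every realization of $U$. Write $\psi[g](x)=\psi(\{g(F^ix)\}_{i\in\mathbb Z})$. Every finite valued measurable function of $U$ agrees with a code outside an event of arbitrarily small probability. To see this, approximate its level sets by finite unions of boxes with null boundaries.

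A code is locally constant at its points of continuity. Consequently

$$\lambda_j\{\psi[f](x)\ne\psi[f_j](x')\}\to0,\qquad\limsup_j\|\psi[f_j]-f_j\|_\mu\le\|\psi[f]-f\|_\mu. \tag{22}$$

We also use the standard copying lemma. Let $\{(S_i,T_i)\}$ be a stationary finite valued process in which $\{S_i\}$ has the law generated by $\psi[f]$. Then for each $n$ there is a code $\psi'$, with values in the alphabet of $\{T_i\}$, such that the $n$-block law generated by $(\psi[f],\psi'[f])$ is arbitrarily close to that of $\{(S_i,T_i)\}$ in total variation.

Indeed, the strong Rokhlin lemma [18], applied to the aperiodic process $U$, gives a tower of height $H\gg n$ and nearly full measure whose base is independent of the $H$-block of $\psi[f]$. Split each column according to the conditional law of $T_0^{H-1}$ given $S_0^{H-1}$, label its levels accordingly, and approximate the result by a code.

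Choose a code $\psi_1$ with $\|\psi_1[f]-f\|_\mu<\eta/2$. Let $D$ be the diameter of its range, and fix $0<\delta\le1/4$ with $D\sqrt\delta\le\eta/2$. Put $m_0=1$. We construct integers $m_1<m_2<\cdots$ and codes $\psi_k$ with values in the range of $\psi_1$, such that

$$\mu\{\psi_{k+1}[f]\ne\psi_k[f]\}<\delta_k,\qquad\text{where }\delta_k=\delta2^{-k}/m_{k-1}. \tag{23}$$

These inequalities ensure that $\|\psi_k[f]-f\|_\mu<\eta$ at each step.

Given $\psi_k$, use (22) to choose $j$ so that $v_k=\psi_k[f_j]$ satisfies

$$\|v_k-f_j\|_\mu<\eta,\qquad\lambda_j\{\psi_k[f](x)\ne v_k(x')\}<\delta_k .$$

Then $\rho(v_k,f)\ge3\eta$. By consistency there is $m_k>m_{k-1}$ such that the event

$$E_k=\{\rho(\hat f_{m_k},v_k)<\eta\}$$

has probability greater than $3/4$ when the sampled function is $v_k$. Apply the copying lemma to the process generated by $(\psi_k[f](x),v_k(x'))$ under $\lambda_j$. This gives a code $\psi_{k+1}$ that satisfies (23), and for which the $m_k$-block laws of $\psi_{k+1}[f]$ and $v_k$ differ by at most $1/4$ on every event.

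By (23), the functions $\psi_k[f]$ converge almost everywhere to a function $f^*$ with

$$\|f^*-f\|_\mu\le\eta,\qquad\mu\{f^*\ne\psi_{k+1}[f]\}\le\delta/m_k .$$

The $m_k$-block laws of $f^*$ and $v_k$ therefore differ by at most $1/2$ on every event. Adding independent noise does not increase this difference. So $E_k$ has probability at least $1/4$ when the sampled function is $f^*$.

Finally, $\rho(v_k,f^*)\ge2\eta$, so $\rho(\hat f_{m_k},f^*)>\eta$ on $E_k$. As this holds for every $k$, the scheme is not consistent at $f^*$, a contradiction. ♣
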